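# Acceleration with Convex Optimization Curves: Lower Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns first-order methods for smooth convex minimization and their *optimization curves*, i.e., the objective value as a function of the iteration count. When the curve is convex, no iteration gains more than the previous one. Gradient descent with a moderate step size has this property, while the standard accelerated methods do not. We determine how fast a deterministic method with convex curves can be when each iteration makes a constant number of oracle calls. Let $L$ be the smoothness constant, $R$ the initial distance to a minimizer, and $G$ the initial gradient norm. No such method improves on the order $LR^2/n$ uniformly in $G$. Nevertheless, we design an anytime method, `Paced-AGD`, whose curve is always convex and whose error is $O(L^2R^3/(Gn^2))$, and we prove that this bound is optimal. For known $R$ and accuracy $\varepsilon$, the minimax complexity is $\Theta\big(\sqrt{LR^2/\varepsilon}+\frac{LR}{G}\sqrt{\log(GR/\varepsilon)}\big)$. For strongly convex functions with condition number $\kappa$, it is $\Theta(\kappa+\sqrt\kappa\log(1/\varepsilon))$.

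## 1 Introduction

First-order methods are the standard tool for training machine learning models. Their theory usually bounds the error after $n$ iterations. On an $L$-smooth convex function with a minimizer within distance $R$, gradient descent has error $O(LR^2/n)$. Nesterov's method [14] has error $O(LR^2/n^2)$, which is optimal [13].

However, a user who watches the objective decrease also relies on the *shape* of the curve. If the curve is convex, the latest improvement bounds every future improvement, so a plateau is never followed by a drop. This justifies stopping a run once progress becomes small. It is also the standing assumption of procedures that divide a budget among competing training runs by extrapolating their curves [7, 12, 18].

Barzilai, Shamir and Zamani [2] asked when optimization curves are convex, and answered the question for gradient descent. Its curve is convex on every $L$-smooth convex function when the step size is at most $1.75/L$, and this threshold is tight. To our knowledge, the rates of gradient descent are still the best known for a first-order method with this guarantee. This leaves open whether convex curves are compatible with acceleration, and at what cost.

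**Original Contribution.** We settle this question, up to constant factors, for deterministic methods that make any fixed number $q\ge3$ of oracle calls per iteration. The lower bounds also cover $q=1,2$.

- We show that convex curves rule out acceleration in the usual worst-case sense: the error is $\Omega(LR^2/n)$ on some instance.
- We design `Paced-AGD`, which knows only $L$, has a convex curve on every instance, and converges at rate $O(1/n^2)$ on every instance. Its constant $L^2R^3/G$ is optimal.
- We determine the minimax complexity when $R$ and $\varepsilon$ are known. Convexity costs an additive delay of order $\frac{LR}{G}\sqrt{\log(GR/\varepsilon)}$.
- We show that, under strong convexity, it costs an additive delay of order $\kappa$.

| | Gradient descent | Convex curves (this paper) | Unrestricted |
|---|---|---|---|
| Anytime error | $\frac{LR^2}{n}$ | $\min\{GR,\frac{L^2R^3}{Gn^2}\}$ | $\frac{LR^2}{n^2}$ |
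| Iterations for error $\varepsilon$ | $\frac{LR^2}{\varepsilon}$ | $\sqrt{\frac{LR^2}{\varepsilon}}+\frac{LR}{G}\sqrt{\log\frac{GR}{\varepsilon}}$ | $\sqrt{\frac{LR^2}{\varepsilon}}$ |
| Iterations for relative error $\varepsilon$, strongly convex | $\kappa\log\frac1\varepsilon$ | $\kappa+\sqrt\kappa\log\frac1\varepsilon$ | $\sqrt\kappa\log\frac1\varepsilon$ |

*Table 1: Rates up to constant factors. Theorems 4–6 give the matching lower bounds for the middle column.*

## 2 Related Works

We review the closest results and identify the techniques that our proofs borrow.

**Convex Optimization Curves.** The closest work is [2], which also shows that gradient flow has convex curves. Hieu [10] continues the study of constant-step iterations. These papers analyze given methods, whereas we optimize over all methods.

**Monotone Acceleration.** Momentum [14] and long step sizes [1] do not guarantee descent at every iteration. Function-value tests [3] restore monotonicity, and restarts [16] reduce oscillations. Monotonicity is easy to enforce, because a method can keep its best point until it finds a better one. Convexity forbids this: after one iteration without progress, a convex non-increasing curve is constant forever.

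**Oracle Lower Bounds.** We use the resisting oracle of Nemirovski and Yudin [13]. Our hard functions are smoothed maxima of affine functions, as in Guzmán and Nemirovski [8] and Drori [5]. What is new is that we compare many truncations of one such function and sum the resulting constraints.

**Rising Bandits.** In rising bandits, rewards are non-decreasing and concave in the number of pulls [9, 12]. We use two devices from that literature. One is to bound future progress by extrapolating the latest increment [9, 12, 7]. The other, from the lower bounds of Fiandri, Metelli and Trovò [7], is a pair of instances that agree for some time, after which one saturates and the other keeps improving.

**Learning Curves.** Bousquet et al. [4] make the expected error of any classification rule monotone in the sample size. They degrade the current output to leave room for later steps, and our algorithm also holds back progress. Sellke and Yin [19] prove complete monotonicity for some maximum likelihood estimators.

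## 3 Problem Setting

An *instance* consists of a starting point $x_0\in\mathbb R^d$ and a convex function $f:\mathbb R^d\to\mathbb R$ that has an $L$-Lipschitz gradient and attains its minimum $f^\star$. The dimension is arbitrary. An oracle call at $z$ returns $f(z)$ and $\nabla f(z)$.

A *$q$-call method* is a deterministic algorithm that knows $L$ and $x_0$. In each iteration $n\ge1$, it makes $q$ adaptive oracle calls and then reports a point $x_n$. As in Nesterov's method, reported points may differ from queried points. We make no linear-span assumption. The *error* and the *decrement* are
$$e_n=f(x_n)-f^\star,\qquad \gamma_n=f(x_{n-1})-f(x_n).$$

**Convex Curves.** A method is a *convex-curve method* if $\gamma_1\ge\gamma_2\ge\dots\ge0$ on every instance. For all $n\ge1$ and $N\ge0$, such a method satisfies
$$e_N\ge e_0-N\gamma_1,\qquad e_N\ge e_n-N\gamma_n. \tag{1}$$

**Problem Characterization.** Let $\mathcal F(L,R,G)$ be the set of instances that have a minimizer within distance $R$ of $x_0$ and satisfy $\|\nabla f(x_0)\|=G$. We assume $G>0$, since otherwise $x_0$ is optimal. The cost of convexity is governed by
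$$\rho=LR/G\ge1,$$
the distance $R$ measured in units of the first gradient step.

**Normalization.** Replacing $f$ by $x\mapsto\frac{L}{G^2}f(x_0+\frac GLx)$ gives a *normalized* instance, with $x_0=0$ and $L=G=1$. The distance bound becomes $\rho$, and errors are multiplied by $L/G^2$. On a normalized instance, $\frac12\le e_0\le\rho$. All proofs use these units.

Throughout, $c$ and $C$ denote positive absolute constants, and $c_q>0$ depends only on $q$.

## 4 Lower Bounds for Convex-Curve Methods

Section 4.1 introduces a family of hard instances. Section 4.2 gives two non-acceleration results, Section 4.3 establishes the dependence on $G$, and Section 4.4 treats strong convexity. Proofs are in Appendix A.1.

### 4.1 Indistinguishable Instances

Fix $g_1=1$ and $g_2,\dots,g_M>0$, and let $S_m=\sum_{i\le m}g_i^2$, with $S_0=0$. For orthonormal vectors $u_1,\dots,u_M$, a length $1\le m\le M$, and a depth $D\ge S_m$, define
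$$f_{m,D}(x)=\max_p\Big\{-p_0D-\sum_{i=1}^m\Big[p_i\big(S_{i-1}+g_i\langle u_i,x\rangle\big)+\tfrac12p_i^2g_i^2\Big]\Big\}, \tag{2}$$
where $p=(p_0,\dots,p_m)$ ranges over probability vectors.

**Lemma 1 (Indistinguishability).**

*(i) Each $f_{m,D}$ is a normalized instance with $f_{m,D}(0)=-\frac12$. Its minimum is $-D$, attained at $\sum_{i\le m}\frac{D-S_{i-1}}{g_i}u_i$.*

*(ii) For every $q$-call method on $\mathbb R^{3M}$, the vectors $u_i$ can be chosen so that the following holds for all $n$ with $qn<M$. The value $f_{m,D}(x_n)$ obtained by running the method on $f_{m,D}$ is the same for all $m>qn$ and $D\ge S_m$, and*
$$f_{m,D}(x_n)\ge-S_{qn}-\tfrac12g_{qn+1}^2\ge-S_{qn+1}.$$

Thus, at iteration $n$, the method cannot tell how far the function continues to descend. By (1), it must keep $\gamma_n$ large in case the descent is long. Yet its first $n$ decrements sum to at most $S_{qn+1}$.

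### 4.2 Non-Acceleration Results

We begin with the usual worst case, in which only $L$ and $R$ are fixed.

**Theorem 2 (No Uniform Acceleration).** *For every $q$-call convex-curve method and all $L,R>0$ and $n\ge1$, there is an instance with a minimizer within distance $R$ on which*
$$e_n\ge\frac{LR^2}{2(q+1)(2qn+1)}.$$

Hence no $q$-call method with worst-case error $o(LR^2/n)$ has convex curves. However, the hard instance depends on $n$ and has a small initial gradient, of order $LR/n$. Acceleration on each fixed instance is not excluded. The next result shows that it would require oracle calls whose values are not guaranteed to descend.

**Proposition 3 (No Acceleration with Descending Queries).** *Let $L=1$. Suppose that the successive queries $z_0=x_0,z_1,\dots$ of a method have non-increasing values on every instance. Then, for every $p>2$, there is a one-dimensional instance on which $f(z_n)-f^\star\ge p^{-2}(7n+1)^{-p/(p-2)}$ for all $n$.*

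The proof uses power functions, as Lee and Wright [11] do for gradient descent.

### 4.3 $G$-Dependent Lower Bounds

We now fix the initial gradient norm as well. The method may know all the parameters.

**Theorem 4 (Minimax Lower Bound).** *Suppose that $\min\{LR/G,\,GR/\varepsilon\}\ge2^{14}q^6$. If a $q$-call convex-curve method guarantees $e_N\le\varepsilon$ on $\mathcal F(L,R,G)$, then*
$$N\ge c_q\left(\sqrt{\frac{LR^2}{\varepsilon}}+\frac{LR}{G}\sqrt{\log\frac{GR}{\varepsilon}}\right).$$

The first term is the classical one. The first decrement alone would give a second term of order $LR/G$. The additional factor $\sqrt{\log(GR/\varepsilon)}$ appears because a long descent may begin at any of logarithmically many time scales, and the method must be prepared for each of them.

The cost is higher when $R$ is unknown. A method that converges quickly when the minimizer is near must let its decrements shrink, and it can never increase them again.

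**Theorem 5 (Anytime Lower Bound).** *Let $a\ge1$. Suppose that a $q$-call convex-curve method satisfies $e_n\le aG^2/(Ln^2)$ for all $n\ge1$ on $\mathcal F(L,2G/L,G)$. Then, for every $R\ge4G/L$ and every $n\ge LR/G$, there is an instance in $\mathcal F(L,R,G)$ on which*
$$e_n\ge\frac{1}{2^{17}q^6a^2}\cdot\frac{L^2R^3}{Gn^2}.$$

The hypothesis asks for the accelerated rate only when $\rho\le2$. This already forces a loss of a factor $\rho$ relative to Nesterov's bound at every $n\ge\rho$.

### 4.4 Lower Bound for the Strongly Convex Setting

**Theorem 6 (Strongly Convex Lower Bound).** *Let $\kappa\ge2q+4$ and $\varepsilon\le\frac12$. If a $q$-call convex-curve method guarantees $e_N\le\varepsilon e_0$ on all $(L/\kappa)$-strongly convex instances, then $N\ge c_q\big(\kappa+\sqrt\kappa\log(1/\varepsilon)\big)$.*

The proofs of Theorems 4 and 6 use convexity of the curve only on the class named in the statement.

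## 5 The `Paced-AGD` Algorithm

The algorithm runs an accelerated method in the background and releases its progress according to a concave plan. The plan is specified by a sequence of slopes, which we choose separately for the anytime setting (Section 5.1) and the fixed-accuracy setting (Section 5.2). Proofs are in Appendix A.2.

The first oracle call reveals $G$ and $f(x_0)$, so we assume a normalized instance with $f(0)=0$. We write $\Delta=e_0=-f^\star$.

**Background Sequence.** Let $\mathrm{AGD}(y,m)$ be the output of $m$ steps of Nesterov's method started at $y$, in the form given in Appendix B. Fix a last stage $K\in\{1,2,\dots,\infty\}$, and set
$$y_0=-\nabla f(0),\qquad y_k=\mathrm{AGD}(y_{k-1},2^k)\ \text{ for }1\le k\le K,\qquad y_k=y_K\ \text{ for }k>K.$$
In the *restarted variant*, $y_K$ is instead obtained from $y_{K-1}$ by consecutive runs of AGD of total length at most $2^K$. The total progress, the gain of a stage, and the remaining error are
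$$F_k=-f(y_k),\qquad \Gamma_k=F_k-F_{k-1},\qquad E_k=\Delta-F_k.$$

**Lemma 7 (Small Gain Implies Small Error).** *We have $\frac12\le F_0\le F_1\le\cdots$ and $F_k\le\|y_k\|\le4^{k+1}$. Whenever $y_k=\mathrm{AGD}(y_{k-1},2^k)$,*
$$E_k\le2\rho^24^{-k},\qquad E_k^2\le8\rho^24^{-k}\,\Gamma_k. \tag{3}$$

**Plan.** The planned progress $Q$ is a continuous function of a time $t\ge0$. On $[0,2]$ we set $Q(t)=-f(ty_0/8)$. On $[2^k,2^{k+1}]$, for $k\ge1$, it is linear with slope $s_k$, chosen after $F_k$ is known. We set $s_0=\frac1{16}$ and call the slopes *admissible* if
$$s_{k-1}\ge s_k\ge\frac{8^{-k}}{16}\ \text{ for all }k\ge1,\qquad Q(2^{k+1})\le F_k\ \text{ for }1\le k<K. \tag{4}$$
Let $P=\min\{Q,F_K\}$, with $P=Q$ if $K=\infty$.

Oracle calls cannot in general locate a point with an exactly prescribed value, and a small miss could destroy convexity. We therefore read the plan along the strictly concave clock
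$$\bar t_n=(n+\sqrt n)/B,$$
where $B$ is a large absolute constant. The curvature of the clock absorbs the misses.

> **Algorithm 1: `Paced-AGD`**
>
> **Input:** a last stage $K$ and a rule for the slopes.
>
> 1. Call the oracle at $0$, $y_0$ and $y_0/4$. For all $n$ with $\bar t_n\le2$, set $x_n=\bar t_ny_0/8$.
> 2. For each stage $k=1,2,\dots$:
>    - Compute $y_k$, $F_k$ and $s_k$. Let $\varphi(\lambda)=-f(\lambda y_k)$, $N_k=B2^{k+1}$ and $\eta_k=s_kN_k^{-3/2}/(8B)$. Set $\lambda\leftarrow0$.
>    - For each $n$ with $2^k<\bar t_n\le2^{k+1}$, in increasing order, let $v_n=Q(\bar t_n)$.
>      - If $v_n\ge F_k$, set $x_n=y_k$.
>      - Otherwise, while $\varphi(\lambda)<v_n-\eta_k$, update $\lambda\leftarrow\lambda+(v_n-\varphi(\lambda))/\varphi'(\lambda)$. Then set $x_n=\lambda y_k$.

This computation advances by three oracle calls per iteration. Each point $x_n$ is stored until iteration $n$, when it is reported.

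**Lemma 8 (Realizing a Plan).** *There is an absolute constant $B$ with the following property. If the slopes are admissible on every instance, then Algorithm 1 determines $x_n$ within $3n$ oracle calls, is a convex-curve method, and satisfies $e_n\le\Delta-P(n/B)$.*

### 5.1 Anytime Setting

We take $K=\infty$ and hold back a reserve $r_k=4^{-k}/2$ at stage $k$. The slope is lowered only when this is needed to protect the reserve:
$$s_k=\min\left\{s_{k-1},\ \frac{F_k-r_k-Q(2^k)}{2^k}\right\}. \tag{5}$$

**Theorem 9 (Anytime Acceleration).** *With the slopes (5), `Paced-AGD` is a $3$-call convex-curve method that knows only $L$. On every instance in $\mathcal F(L,R,G)$, and for every $n\ge1$,*
$$e_n\le\min\left\{GR,\ C\,\frac{L^2R^3}{Gn^2}\right\}.$$

This matches Theorem 5. The geometric mean of the two terms is $\sqrt C\,LR^2/n$, so the same method also matches Theorem 2. It retains the worst-case order of gradient descent and converges as $O(1/n^2)$ on each fixed instance.

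### 5.2 Fixed-Accuracy Setting

Now let $K$ be finite. Fix a non-decreasing weight function $w:[0,1]\to[0,1]$ with $\sum_{i\ge0}w(2^{-i})^2\le1$. For $1\le k<K$, set
$$\tau_k=\min\{1,2^{-k}\sqrt{\Gamma_k}\},\qquad s_k=\min\left\{s_{k-1},\ \frac{\tau_kw(\tau_k)+2^{-K}F_k+8^{-k}}{16}\right\}. \tag{6}$$
For $k\ge K$, set $s_k=s_{K-1}$.

**Theorem 10 (Additive Delay).** *With the slopes (6), `Paced-AGD` and its restarted variant are $3$-call convex-curve methods. On a normalized instance with a minimizer within distance $\rho$, they satisfy $f(x_n)\le f(y_K)$ for all*
$$n\ge C\left(2^K+\frac{\rho}{w(\Delta/(6\rho))}\right).$$

The first term is the cost of computing $y_K$, and the second is the delay caused by convexity. Two choices of $w$ give the optimal complexities.

**Corollary 11 (Minimax Upper Bounds).** *There are $3$-call convex-curve methods with the following guarantees.*

*(i) Given $R$ and $\varepsilon\le GR/2$, the error on $\mathcal F(L,R,G)$ is at most $\varepsilon$ after $O\big(\sqrt{LR^2/\varepsilon}+\frac{LR}{G}\sqrt{\log(GR/\varepsilon)}\big)$ iterations.*

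*(ii) Given $\kappa$ and $\varepsilon\le\frac12$, the error on every $(L/\kappa)$-strongly convex instance is at most $\varepsilon e_0$ after $O\big(\kappa+\sqrt\kappa\log(1/\varepsilon)\big)$ iterations.*

These bounds match Theorems 4 and 6. The curves remain convex even if the supplied value of $R$ or $\kappa$ is wrong.

## 6 Conclusions and Future Works

We determined the cost of requiring a convex optimization curve in smooth convex minimization. Acceleration is impossible uniformly over initial gradients, but it is possible on every fixed instance. For anytime methods, the error bound grows by the factor $LR/G$. For methods tuned to a target accuracy, the cost is an additive delay, which we identified up to constants.

These are complexity results. The constant $B$ in our proof is very large, and `Paced-AGD` usually reports a point worse than the best one it knows. We do not know whether the same rates are attainable with one oracle call per iteration, or whether the lower bounds extend to randomized methods whose curves are convex in expectation. It is also open whether a single anytime method can match both Theorem 9 and Corollary 11(ii) without knowing $\kappa$.

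## References

[1] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

[2] G. Barzilai, O. Shamir, M. Zamani. Are convex optimization curves convex? arXiv:2503.10138, 2025.

[3] A. Beck, M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Transactions on Image Processing*, 2009.

[4] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.

[5] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.

[6] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.

[7] M. Fiandri, A. M. Metelli, F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.

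[8] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[9] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

[10] Le Duc Hieu. Convexity of optimization curves: Local sharp thresholds, robustness impossibility, and new counterexamples. arXiv:2509.08954, 2025.

[11] C.-p. Lee, S. J. Wright. First-order algorithms converge faster than $O(1/k)$ on convex problems. *ICML*, 2019.

[12] A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. *ICML*, 2022.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

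[16] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 2015.

[17] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[18] A. Sabharwal, H. Samulowitz, G. Tesauro. Selecting near-optimal learners via incremental data allocation. *AAAI*, 2016.

[19] M. Sellke, S. Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.

[20] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

## Appendix A Proofs and Derivations

### A.1 Proofs of Section 4

**Proof of Lemma 1.** Put $v=-\sum_{i=1}^mp_ig_iu_i$. Then $p$ is an affine function of $v$, and $\sum_ip_i^2g_i^2=\|v\|^2$. So (2) is the convex conjugate of a $1$-strongly convex function on a polytope. It is therefore convex and $1$-smooth, and its gradient is the maximizing $v$.

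Taking $p_0=1$ gives $f_{m,D}\ge-D$. At the point stated in (i), $S_{i-1}+g_i\langle u_i,x\rangle=D$ for all $i\le m$, so the value there is $-D$.

Next, let $k\le m$ and suppose that $x\perp u_i$ for all $i\ge k$. If $p_k<1$, the partial derivative of the maximand with respect to $p_k$ is
$$-S_{k-1}-p_kg_k^2>-S_k.$$
Its partial derivatives with respect to $p_0$ and to $p_i$, $i>k$, are at most $-S_k$. Moving mass from any of these indices to $k$ would thus increase the maximand. Hence the maximizer is supported on $\{1,\dots,k\}$.

It follows that the oracle's answer at such an $x$ does not depend on $m$, on $D$, or on $u_{k+1},\dots,u_M$. Taking $p_k=1$ also gives
$$f_{m,D}(x)\ge-S_{k-1}-\tfrac12g_k^2. \tag{7}$$
The case $x=0$, $k=1$ gives $f_{m,D}(0)=-\frac12$ and $\nabla f_{m,D}(0)=-u_1$. This proves (i).

For (ii), construct the vectors while simulating the method. When the $k$-th query is made, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$, to the first $k$ queries, and to all points reported so far. These are fewer than $3M$ constraints. Answer the query using $f_{k,S_k}$.

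By the observation above, the first $m$ answers are correct for every $f_{m,D}$. The point $x_n$ depends only on the first $qn$ answers, and it is orthogonal to $u_i$ for all $i\ge qn+1$. Applying the observation and (7) with $k=qn+1$ proves (ii). ∎

By (i), $f_{m,D}$ has a minimizer of norm at most
$$D\Big(\sum_{i\le m}g_i^{-2}\Big)^{1/2}. \tag{8}$$

**Proof of Theorem 2.** Take $m=M=q+1$, all $g_i=1$, and $D=2qn+1$. Lemma 1 gives $e_0=D-\frac12$ and $\gamma_1\le q$. By (1),
$$e_n\ge D-\tfrac12-qn=D/2.$$
By (8), a minimizer lies within distance $\rho=D\sqrt{q+1}$. Undoing the normalization with $G=LR/\rho$ gives an error of at least
$$\frac D2\cdot\frac{LR^2}{\rho^2}=\frac{LR^2}{2(q+1)D}.\qquad∎$$

**Proof of Proposition 3.** Let $x_0=1$ and $f(x)=|x|^p/p^2$ on $[-1,1]$, continued by its tangents outside this interval. This function is convex and $1$-smooth.

Suppose inductively that $z_0\ge\dots\ge z_n>0$. To the left of $z_n$, replace $f$ by
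$$f(z_n)+f'(z_n)(x-z_n)+\tfrac12(x-z_n)^2.$$
The result is an instance with the same oracle answers so far. Descent on that instance forces $z_n-2f'(z_n)\le z_{n+1}\le z_n$.

With $\omega_n=z_n^{p-2}\le1$, we obtain $z_{n+1}\ge z_n(1-2\omega_n/p)>0$, which continues the induction. Moreover,
$$\omega_{n+1}^{-1}\le\omega_n^{-1}(1-2\omega_n/p)^{-(p-2)}\le\omega_n^{-1}e^{2\omega_n}\le\omega_n^{-1}+7.$$
Thus $\omega_n\ge1/(7n+1)$, and $f(z_n)=p^{-2}\omega_n^{p/(p-2)}$ gives the claim. ∎

**Proof of Theorem 4.** In normalized units, we must show that
$$N\ge c_q\big(\rho/\sqrt\varepsilon+\rho\sqrt{\ln(\rho/\varepsilon)}\big),$$
given that $X=\rho/\max\{1,\varepsilon\}\ge2^{14}q^6$.

*Step 1: the logarithmic term.* Let $T=\lfloor\sqrt X\rfloor$, $H=\ln T$ and $M=qT+1$. Then $1\le H\le T$ and $H\ge\frac14\ln X$. For $n=1,\dots,T$, set
$$g_i^2=\frac1{nH}\quad\text{for }q(n-1)+2\le i\le qn+1.$$
These choices give
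$$S_M\le1+\frac{q(1+H)}{H}\le3q,\qquad \sum_{i\le qn+1}g_i^{-2}=1+qH\,\frac{n(n+1)}2\le2qHn^2.$$
Let $D_n=\rho/(n\sqrt{2qH})$. For $n\le T$,
$$D_n\ge\frac{\rho}{T^{3/2}\sqrt{2q}}\ge\frac{X^{1/4}\max\{1,\varepsilon\}}{\sqrt{2q}}\ge8q\max\{1,\varepsilon\}\ge2(3q+\varepsilon).$$
So $f_{qn+1,D_n}$ is well defined, and by (8) it belongs to $\mathcal F(1,\rho,1)$.

Choose the vectors $u_i$ by Lemma 1, and let $\gamma_1,\dots,\gamma_T$ be the decrements on $f_{M,D_T}$. They sum to at most $S_M\le3q$. On $f_{qn+1,D_n}$, the $n$-th decrement is the same number $\gamma_n$, and $e_n\ge D_n-3q$. Applying (1) and the guarantee $e_N\le\varepsilon$ to that instance gives
$$N\gamma_n\ge D_n-3q-\varepsilon\ge D_n/2.$$
Summing over $n\le T$, we find
$$3qN\ge\frac{\rho}{2\sqrt{2qH}}\sum_{n=1}^T\frac1n\ge\frac{\rho\sqrt H}{2\sqrt{2q}}.$$
Hence $N\ge c_q\rho\sqrt{\ln X}$, and in particular $N\ge1$. If $\varepsilon\ge1$, then $X=\rho/\varepsilon$ and $\rho/\sqrt\varepsilon\le\rho\sqrt{\ln X}$, so the proof is complete.

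*Step 2: the case $\varepsilon<1$.* Apply Lemma 1 again, with $m=M=2qN+1$, with $g_i^2=2\varepsilon/(qN)$ for $i\ge2$, and with $D=S_M=1+4\varepsilon$. Then
$$e_N\ge D-S_{qN+1}=2\varepsilon,$$
so this instance cannot belong to $\mathcal F(1,\rho,1)$. By Lemma 1(i),
$$\rho^2<D^2+2qN\cdot\frac{(4\varepsilon)^2}{2\varepsilon/(qN)}\le25+16q^2N^2\varepsilon.$$
Thus $N\ge\rho/(8q\sqrt\varepsilon)$. Since $\ln(\rho/\varepsilon)\le\ln X+1/\varepsilon$, the two steps together prove the theorem. ∎

**Proof of Theorem 5.** Let $j=\lceil32q^2an/\rho\rceil$. Since $n\ge\rho$, we have $j\le64q^2an/\rho$. Set $b=2qj$, $m=M=b+1$, and $g_i=b^{-3/2}$ for $i\ge2$. Then $S_M=1+b^{-2}\le\frac54$. We compare two depths. By Lemma 1, they yield the same values up to iteration $2j$.

*Shallow instance: $D=S_M$.* The minimizer in Lemma 1(i) has first coordinate at most $\frac54$, and its other $b$ coordinates are at most $b^{-1/2}$ each. Its norm is less than $2$, so the hypothesis applies. Therefore
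$$j\gamma_{2j}\le\gamma_{j+1}+\dots+\gamma_{2j}\le e_j\le a/j^2.$$

*Deep instance: $D=S_M+h$, where $h=\rho/(16q^2j^2)$.* The minimizer moves by $h\sqrt{1+b^4}\le2hb^2=\rho/2$. Its norm is at most $2+\rho/2\le\rho$. Lemma 1 gives $e_{2j}\ge h$. By (1) and the choice of $j$,
$$e_n\ge h-\frac{an}{j^3}\ge\frac h2\ge\frac{\rho^3}{2^{17}q^6a^2n^2}.$$
Multiplying by $G^2/L$ gives the statement. ∎

**Proof of Theorem 6.** Let $\mu=1/(\kappa-1)$, $m=M=q+1$, and $t=1/(\mu m)$. Take all $g_i=1$ and $D=\max\{m,t\}$. The function
$$\tilde f=f_{m,D}+\tfrac\mu2\|\cdot\|^2$$
is $(1+\mu)$-smooth and $\mu$-strongly convex, and $(1+\mu)/\mu=\kappa$. Rescaling it to smoothness $L$ leaves relative errors unchanged.

Running the given method on $\tilde f$ defines a $q$-call method for $f_{m,D}$. Choose the vectors $u_i$ for that method. Then $\tilde f(x_1)\ge f_{m,D}(x_1)\ge-q-\frac12$, so $\gamma_1\le q$.

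At $x=t\sum_iu_i$, we have $f_{m,D}(x)\le-t$, and hence $\tilde f(x)\le-t+\frac\mu2mt^2=-t/2$. Therefore
$$e_0\ge\frac{t-1}{2}=\frac{\kappa-q-2}{2(q+1)}\ge\frac{\kappa}{4(q+1)}.$$
By (1), $e_N\le e_0/2$ requires $N\ge\kappa/(8q(q+1))$.

For the other term, we use the classical lower bound [13] (see also [15, Theorem 2.1.13] and [6]). It states that, for $\kappa\ge4$ and every deterministic method making $T$ oracle calls, some $(L/\kappa)$-strongly convex instance of sufficiently large dimension has final error at least $c\kappa^{-1}\exp(-CT/\sqrt\kappa)\,e_0$. This gives
$$CqN+\sqrt\kappa\ln(\kappa/c)\ge\sqrt\kappa\ln(1/\varepsilon).$$
The term $\sqrt\kappa\ln(\kappa/c)$ is $O(\kappa)$, which is $O(q^2N)$ by the first bound. The theorem follows. ∎

### A.2 Proofs of Section 5

Convexity at the origin gives $f(x)\ge-\|x\|$. On $[0,2]$, the function $Q$ is concave, and smoothness gives $\frac18(1-\frac t8)\le Q'(t)\le\frac18$. In particular,
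$$Q(2)\le\tfrac14,\qquad Q'\ge s_0\ \text{ on }[0,2]. \tag{9}$$

**Proof of Lemma 7.** Smoothness gives $F_0\ge\frac12$. Let $x^\star$ be a minimizer with $\|x^\star\|\le\rho$. By convexity, $\langle y_0,x^\star\rangle\ge\Delta\ge\frac12$. Since $\|y_0\|=1$, it follows that $\|y_0-x^\star\|\le\rho$.

Applying Lemma 12 to each run of AGD shows that $F_k$ is non-decreasing, that $\|y_k-x^\star\|\le\rho$, and that
$$\sqrt{\|y_k\|}\le1+\sum_{j=1}^k2^j\le2^{k+1}.$$
Also $F_k\le\|y_k\|$, because $f(x)\ge-\|x\|$.

Let $\beta=2\rho^24^{-k}$. Apply Lemma 12(i) with $u=(1-t)y_{k-1}+tx^\star$ for $t\in[0,1]$. Convexity gives $f(u)\le f(y_{k-1})-tE_{k-1}$, and hence
$$\Gamma_k\ge tE_{k-1}-\beta t^2.$$
The choice $t=1$ gives $E_k\le\beta$. We may therefore also choose $t=E_k/(2\beta)$. Since $E_{k-1}\ge E_k$, this gives $\Gamma_k\ge E_k^2/(4\beta)$. ∎

**Proof of Lemma 8.** By (4) and (9), $P$ is continuous, non-decreasing and concave.

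*Step 1: a sufficient accuracy.* Let $\xi_n=n^{-3/2}/(8B)$. Suppose that, for every $n\ge1$,
$$P(\bar t_n-\xi_n)\le-f(x_n)\le P(\bar t_n). \tag{10}$$
Then $-f(x_n)=P(t_n)$ for some $t_n\in[\bar t_n-\xi_n,\bar t_n]$. Set $t_0=0$. We have
$$2\sqrt n-\sqrt{n-1}-\sqrt{n+1}=\frac{2}{(\sqrt n+\sqrt{n-1})(\sqrt{n+1}+\sqrt n)(\sqrt{n+1}+\sqrt{n-1})}\ge\frac{n^{-3/2}}4,$$
because the three factors in the denominator have mean at most $2\sqrt n$. It follows that
$$2t_n-t_{n-1}-t_{n+1}\ge2\bar t_n-\bar t_{n-1}-\bar t_{n+1}-2\xi_n\ge0.$$
So $(t_n)$ is concave. It satisfies $t_n\ge n/B$, and it is therefore also non-decreasing. Hence $P(t_n)$ is non-decreasing and concave in $n$, and $P(t_n)\ge P(n/B)$. Thus (10) implies both convexity of the curve and the error bound.

*Step 2: the algorithm attains (10).* If $\bar t_n\le2$, then $-f(x_n)=Q(\bar t_n)=P(\bar t_n)$. Now let $n$ belong to stage $k\ge1$.

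Suppose first that $v_n\ge F_k$. By (4), either $k\ge K$ or $v_n=F_k$. In both cases $P(\bar t_n)=F_k=-f(x_n)$.

Suppose next that $v_n<F_k$. Then $P(\bar t_n)=v_n$. We have $n\le B\bar t_n\le N_k$, and $Q$ has slope at least $s_k$ on $[0,2^{k+1}]$. Hence
$$P(\bar t_n-\xi_n)\le v_n-s_k\xi_n\le v_n-\eta_k.$$
It therefore suffices to find $\lambda$ with $\varphi(\lambda)\in[v_n-\eta_k,v_n]$.

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(1)=F_k>v_n$. We claim that the loop maintains $0\le\lambda<1$ and $\varphi(\lambda)\le v_n$. These conditions hold at $\lambda=0$, and they persist when $n$ increases. Let $\delta=v_n-\varphi(\lambda)>\eta_k$ be the residual before a step. By concavity,
$$\varphi'(\lambda)\ge\frac{\varphi(1)-\varphi(\lambda)}{1-\lambda}>\frac{\delta}{1-\lambda}>\eta_k. \tag{11}$$
So the new point $\lambda^+=\lambda+\delta/\varphi'(\lambda)$ lies in $(\lambda,1)$. The tangent inequalities at $\lambda$ and at $\lambda^+$ show that its residual satisfies
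$$0\le\delta^+\le\delta\left(1-\frac{\varphi'(\lambda^+)}{\varphi'(\lambda)}\right). \tag{12}$$
This is the inequality used in Radzik's analysis of Newton's method [17]. It proves the claim, so (10) holds when the loop ends. Moreover, $\varphi(\lambda^+)<\varphi(1)$ implies $\varphi'(\lambda^+)>0$, so no step increases the residual.

*Step 3: the cost of one stage.* Each Newton step costs one oracle call. Write $N=N_k$ and $\zeta=N^{-3/4}/5$. By (4), for $B\ge2$,
$$\frac{4^{k+1}}{\eta_k}\le16B\cdot32^{k+1}N^{3/2}\le N^7. \tag{13}$$
Call a step *good* if $\varphi'(\lambda^+)\ge(1-\zeta)\varphi'(\lambda)$, and *bad* otherwise.

Within the stage, $\varphi'(\lambda)$ is non-increasing and starts at $\varphi'(0)\le\|y_k\|\le4^{k+1}$. Each bad step multiplies it by less than $e^{-\zeta}$. By (11), a step is taken only while it exceeds $\eta_k$. By (13), the whole stage therefore contains at most $1+35N^{3/4}\ln N$ bad steps.

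By (12), a good step multiplies the residual by at most $\zeta$. For the first $n$ of the stage, the initial residual is at most $F_k\le N^7\eta_k$, so ten good steps suffice. For each later $n$, we have $\bar t_n-\bar t_{n-1}\le2/B$. Its initial residual is then at most
$$\eta_k+2s_k/B=(1+16N^{3/2})\eta_k\le\eta_k/\zeta^2,$$
so two good steps suffice.

Computing $y_k$ and $F_k$ takes at most $2^k+1$ calls. The stage thus costs at most two calls per reported point, plus an overhead of at most
$$\frac{N}{2B}+10+35N^{3/4}\ln N.$$
Since $N\ge4B$, we can fix an absolute constant $B$ for which this overhead is at most $N_k/16$ in every stage.

*Step 4: every point is ready in time.* The three initial calls determine all $x_n$ with $\bar t_n\le2$, including $x_1$. If $n$ belongs to stage $k$, then $2n/B\ge\bar t_n>2^k$, so $N_k<4n$. The number of calls made before $x_n$ is determined is at most
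$$3+2(n-1)+\sum_{j\le k}\frac{N_j}{16}\le2n+1+\frac{N_k}8\le3n,$$
where we used $n\ge2$. ∎

**Proof of Theorem 9.** *Admissibility.* Let $\Phi_0=\frac14$, and for $k\ge1$ let $\Phi_k=F_k-r_k$ and $b_k=\Phi_k-\Phi_{k-1}$. Then
$$b_k\ge\Gamma_k+r_k. \tag{14}$$
For $k=1$ this follows from $F_0\ge\frac12$ and $r_1=\frac18$. For $k\ge2$ it follows from $r_{k-1}=4r_k$.

By (9) and (5), $Q(2^{k+1})\le\Phi_k$ for all $k\ge0$. Hence the second argument of the minimum in (5) is at least $b_k2^{-k}\ge8^{-k}/2$. This proves (4).

*Rate.* Fix $k\ge1$ and let $U=\Delta-Q(2^{k+1})\ge0$. We show that
$$U\le128\rho^34^{-k}. \tag{15}$$
Let $j$ be the last index in $\{1,\dots,k\}$ at which the second argument attains the minimum in (5).

If there is no such index, then $s_k=\frac1{16}$ and $0\le U\le\rho-2^k/8$. So $2^k\le8\rho$, and $U\le\rho\le64\rho^34^{-k}$.

If $j=k$, then (3) gives $U=E_k+r_k\le3\rho^24^{-k}$.

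If $j<k$, then $Q(2^{j+1})=\Phi_j$ and $s_k=s_j\ge b_j2^{-j}$. Using $2^{k+1}-2^{j+1}\ge2^k$ and $r_j\le b_j$, we obtain
$$0\le U\le E_j+r_j-b_j2^{k-j}\le E_j-b_j2^{k-j-1}.$$
Thus $U\le E_j$ and $E_j\ge b_j2^{k-j-1}$. Together with (3), these give
$$U\le\frac{E_j^3}{b_j^2\,4^{k-j-1}}\le\frac{8^{3/2}\rho^3\,8^{-j}}{4^{k-j-1}}\cdot\frac{\Gamma_j^{3/2}}{b_j^2}.$$
By (14), $\Gamma_j^{3/2}/b_j^2\le r_j^{-1/2}=\sqrt2\cdot2^j$. Substituting this bound proves (15).

Finally, let $t=n/B$. If $t\ge4$, choose $k$ with $2^{k+1}\le t<2^{k+2}$. Lemma 8 and (15) give $e_n\le2^{11}\rho^3/t^2$. If $t<4$, the same bound follows from $e_n\le e_0\le\rho$. Undoing the normalization proves the theorem with $C=2^{11}B^2$. ∎

**Proof of Theorem 10.** *Admissibility.* The slope conditions in (4) are immediate. Fix $1\le k<K$. Group the indices $j\in\{1,\dots,k\}$ with $\tau_j>0$ according to the integer $i\ge0$ for which $\tau_j\in(2^{-i-1},2^{-i}]$. Let $j_i$ be the largest index in a nonempty group $i$. Then
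$$\sum_{j\text{ in group }i}2^j\tau_jw(\tau_j)\le2^{j_i+1}2^{-i}w(2^{-i})\le4\cdot2^{j_i}\tau_{j_i}w(2^{-i})\le4\sqrt{\Gamma_{j_i}}\,w(2^{-i}).$$
The indices $j_i$ are distinct, so $\sum_i\Gamma_{j_i}\le F_k$. The Cauchy–Schwarz inequality and $F_k\ge\frac12$ now give
$$\sum_{j=1}^k2^j\tau_jw(\tau_j)\le4\sqrt{F_k}\le6F_k.$$
We also have $\sum_{j=1}^k2^{j-K}F_j\le F_k$ and $\sum_{j=1}^k4^{-j}\le F_k$. By (6) and (9),
$$Q(2^{k+1})\le\frac14+\frac{8F_k}{16}\le F_k.$$
This proves (4).

*Delay.* Let $\theta=\Delta/(6\rho)\le1$, and consider $1\le k<K$. Either $F_k\ge\Delta/2$, or $E_k>\Delta/2$. In the second case, (3) gives $\tau_k\ge\theta$. Consequently,
$$s_{K-1}\ge\tfrac1{16}\min\{2^{-K-1}\Delta,\ \theta w(\theta)\}.$$
The slope of $Q$ is everywhere at least $s_{K-1}$, and $F_K\le\Delta$. Hence $P(t)=F_K$ as soon as $t\ge\Delta/s_{K-1}$, and
$$\frac{\Delta}{s_{K-1}}\le16\max\left\{2^{K+1},\ \frac{6\rho}{w(\theta)}\right\}.$$
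Lemma 8 completes the proof. ∎

**Proof of Corollary 11.** (i) In normalized units, $\varepsilon\le\rho/2$. Let $K\ge1$ be the smallest integer with $2\rho^24^{-K}\le\varepsilon$. Then $E_K\le\varepsilon$ by (3), and $2^K=O(1+\rho/\sqrt\varepsilon)$. Set
$$\theta_0=\frac{\varepsilon}{6\rho},\qquad J=1+\lfloor\log_2(1/\theta_0)\rfloor,\qquad w(\tau)=J^{-1/2}\,\mathbf 1\{\tau\ge\theta_0\}.$$
Exactly $J$ integers $i\ge0$ satisfy $2^{-i}\ge\theta_0$, so $w$ is a valid weight function. If $\Delta\le\varepsilon$, monotonicity of the curve suffices. Otherwise $w(\Delta/(6\rho))=J^{-1/2}$, and Theorem 10 gives error at most $\varepsilon$ after $O(\rho/\sqrt\varepsilon+\rho\sqrt{\log(\rho/\varepsilon)})$ iterations. This is the stated bound in the original units.

(ii) The normalized function is $(1/\kappa)$-strongly convex, so $\|y-x^\star\|^2\le2\kappa(f(y)-f^\star)$ for all $y$. By Lemma 12(i), a run of AGD of length $m=\lceil\sqrt{8\kappa}\rceil$ halves the error.

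Use the restarted variant with $\lceil\log_2(1/\varepsilon)\rceil$ such runs, and take the smallest $K\ge1$ for which their total length is at most $2^K$. Then $E_K\le\varepsilon\Delta$ and $2^K=O(\sqrt\kappa\log(1/\varepsilon))$. Choose $w(\tau)=\tau/2$, and apply Theorem 10 with $\rho=\|x^\star\|$. The delay term is
$$\frac{\rho}{w(\Delta/(6\rho))}=\frac{12\rho^2}{\Delta}\le24\kappa.\qquad∎$$

## Appendix B Technical Lemmas

We use the following standard form of Nesterov's method [14, 20]. Let $\alpha_i=i/2$ and $A_i=i(i+1)/4$, so that $A_i=A_{i-1}+\alpha_i$. Starting from $z_0=\hat y_0=y$, compute for $i=1,\dots,m$
$$\hat x_i=\frac{A_{i-1}\hat y_{i-1}+\alpha_iz_{i-1}}{A_i},\qquad z_i=z_{i-1}-\alpha_i\nabla f(\hat x_i),\qquad \hat y_i=\frac{A_{i-1}\hat y_{i-1}+\alpha_iz_i}{A_i}.$$
The output is $\mathrm{AGD}(y,m)=\hat y_m$. Parts (i) and (ii) below are well known, and we include their proof for completeness.

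**Lemma 12.** *Let $f$ be convex and $1$-smooth, and let $y'=\mathrm{AGD}(y,m)$.*

*(i) For every $u$, $f(y')\le f(u)+2\|u-y\|^2/m^2$. In particular, $f(y')\le f(y)$.*

*(ii) For every minimizer $x^\star$, $\|y'-x^\star\|\le\|y-x^\star\|$.*

*(iii) If $f(y)\le0$ and $f(x)\ge-\|x\|$ for all $x$, then $\sqrt{\|y'\|}\le\sqrt{\|y\|}+m$.*

**Proof.** Write $g=\nabla f(\hat x_i)$. We have $\hat y_i=\hat x_i-(\alpha_i^2/A_i)g$ and $\alpha_i^2\le A_i$. Smoothness therefore gives
$$A_if(\hat y_i)\le A_if(\hat x_i)-\tfrac12\alpha_i^2\|g\|^2.$$
Convexity gives
$$A_if(\hat x_i)\le A_{i-1}f(\hat y_{i-1})+\alpha_if(u)+\alpha_i\langle g,z_{i-1}-u\rangle.$$
Moreover,
$$\alpha_i\langle g,z_{i-1}-u\rangle-\tfrac12\alpha_i^2\|g\|^2=\tfrac12\|z_{i-1}-u\|^2-\tfrac12\|z_i-u\|^2.$$
Combining these relations and telescoping yields
$$A_i\big(f(\hat y_i)-f(u)\big)+\tfrac12\|z_i-u\|^2\le\tfrac12\|y-u\|^2. \tag{16}$$
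Part (i) follows from $A_m\ge m^2/4$.

For (ii), taking $u=x^\star$ in (16) gives $\|z_i-x^\star\|\le\|y-x^\star\|$. The claim follows because each $\hat y_i$ is a convex combination of $z_1,\dots,z_i$.

For (iii), let $Z=\|y\|+\max_{i\le m}\|z_i-y\|$, so that $\|\hat y_i\|\le Z$ for all $i$. Taking $u=y$ in (16) gives
$$\|z_i-y\|^2\le2A_i\big(f(y)-f(\hat y_i)\big)\le m^2Z.$$
Thus $Z-\|y\|\le m\sqrt Z$, which implies $\sqrt Z-\sqrt{\|y\|}\le m$. Since $\|y'\|\le Z$, this proves (iii). ∎
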